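# A Short Proof of the Distribution-free Bound for Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

## A Proof of the distribution-free bound

**Preliminary discussion:**
The distribution-free guarantee of Ledent, Alves, Lei and Kloft [1, Theorem 3.1] is obtained by inserting the estimate below into the standard Rademacher generalisation theorem. We give a short proof of a stronger estimate.

Let $X\in\mathbb R^{m\times d_1}$ and $Y\in\mathbb R^{n\times d_2}$ have rows $x_i$ and $y_j$. Put $\mathbf x=\max_i\|x_i\|$, $\mathbf y=\max_j\|y_j\|$, $d=\max(d_1,d_2)$, and

$$\mathcal B=\{M\in\mathbb R^{d_1\times d_2}:\|M\|_*\leqslant\mathcal M\},\qquad \mathcal F_{\mathcal M}=\{XMY^\top:M\in\mathcal B\}.$$

The loss $l$ is $\ell$-Lipschitz in its first argument and satisfies $|l|\leqslant b$, where $b>0$. A sample $S$ consists of $N$ entries $(i_o,j_o)$, repetitions allowed, with possibly noisy labels $g_o$. Writing $W_o=x_{i_o}y_{j_o}^\top$, the prediction at the $o$th entry is $\langle M,W_o\rangle$. For independent uniform signs $\sigma_o$, set

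$$\widehat{\mathfrak R}_S=\mathbb E_\sigma\sup_{M\in\mathcal B}\frac1N\sum_{o=1}^N\sigma_o\,l(\langle M,W_o\rangle,g_o).$$

**Theorem A.1** (Ledent et al. [1, Theorem A.1]). *For an i.i.d. sample from any distribution,*

$$\mathbb E\,\widehat{\mathfrak R}_S\leqslant b\sqrt{\frac{2\pi}N}+\frac{16\mathbf{xy}\ell\mathcal M+\ell}{N}\log(2d)+\sqrt{\frac{10\ell b\mathbf{xy}\mathcal M\sqrt d}{N}}\,\Psi,\tag{A.1}$$

*where* $\Psi=\sqrt{\log(2d)}+\sqrt{\log\big(N(20\mathcal M^2\ell\sqrt d\,\mathbf x^2\mathbf y^2/b+1)\big)}$.

For $\mathcal M=d\sqrt r$, this lowers the earlier sample complexity $O(rd^2)$ of [2] to $\widetilde O(d^{3/2}\sqrt r)$. The proof extends that of Shamir and Shalev-Shwartz [3], who work without side information and treat heavily and lightly sampled entries separately. In [1], an iteration of distribution-dependent rotations and projections removes the high-variance directions of $U=\sum_o\sigma_oW_o$. The matrix Bernstein inequality then bounds the spectral norm of what remains.

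Community side information shows where the difficulty lies. Suppose $x_i$ and $y_j$ are community indicators and all observations fall in one pair of communities. Then $\|U\|$ has order $\sqrt N$, so applying the contraction inequality to all of $\mathcal B$ gives nothing better than $\mathcal M/\sqrt N$, which is the $rd^2$ rate.

We apply contraction to pieces of $\mathcal B$ instead. On a Frobenius ball of radius $\rho$ it gives $\rho/\sqrt N$, *wherever the ball is centred*. The set $\mathcal B$ is covered by $9^{kd}$ such balls of radius $4\mathcal M/\sqrt k$. Since the loss is bounded, taking the maximum over them costs only $O(\sqrt{kd/N})$, and it remains to choose $k$. The cover depends on neither the data nor the side information, and no spectral norm has to be estimated.

For i.i.d. samples, let $l(Z)$ and $\hat l_S(Z)$ be the population and empirical risks, and let $\widehat Z$ minimise $\hat l_S$ over $\mathcal F_{\mathcal M}$. Put $b_0=\sup l-\inf l$, which is at most $2b$, and at most $b$ for a nonnegative loss. Finally, let

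$$\widehat\Gamma=\frac1N\sum_{o=1}^N\|W_o\|_{\mathrm{Fr}}^2\leqslant\mathbf x^2\mathbf y^2,\qquad\Gamma=\mathbb E\,\widehat\Gamma .$$

**Theorem A.2.** *Let $S$ be an i.i.d. sample from any distribution, and set*

$$\varepsilon_N=14\sqrt{\frac{\ell b\mathcal M\sqrt{\Gamma d}}{N}}\leqslant14\sqrt{\frac{\ell b\mathbf{xy}\mathcal M\sqrt d}{N}}.$$

*For $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*

$$\sup_{Z\in\mathcal F_{\mathcal M}}\big[l(Z)-\hat l_S(Z)\big]\leqslant\varepsilon_N+b_0\sqrt{\frac{\log(1/\delta)}{2N}},\tag{A.2}$$

$$l(\widehat Z)-\inf_{Z\in\mathcal F_{\mathcal M}}l(Z)\leqslant\varepsilon_N+2b_0\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{A.3}$$

*Both left-hand sides have expectation at most $\varepsilon_N$.*

*Proof of Theorem A.2.* This is the usual reduction to a Rademacher bound, here Theorem A.3 below. Let $\Delta$ be the left side of (A.2). Symmetrisation (Lemma B.3), Theorem A.3 and Jensen's inequality give $\mathbb E\Delta\leqslant2\,\mathbb E\widehat{\mathfrak R}_S\leqslant\varepsilon_N$.

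Let $Z_*$ minimise the population risk on the compact set $\mathcal F_{\mathcal M}$. The left side of (A.3) is at most $\Delta'=\Delta+\hat l_S(Z_*)-l(Z_*)$, and $\mathbb E\Delta'=\mathbb E\Delta$. Replacing one observation changes $\Delta$ by at most $b_0/N$ and $\Delta'$ by at most $2b_0/N$. Lemma B.2 gives both tail bounds. □

**Theorem A.3.** *For every sample $S$,*

$$\widehat{\mathfrak R}_S\leqslant7\sqrt{\frac{\ell b\mathcal M\sqrt{\widehat\Gamma d}}{N}}\leqslant7\sqrt{\frac{\ell b\mathbf{xy}\mathcal M\sqrt d}{N}}.\tag{A.4}$$

The proof has two ingredients. The first is a cover, built by Maurey's sampling argument [4].

**Lemma A.4.** *For every integer $k\geqslant1$, the set $\mathcal B$ is covered by at most $9^{kd}$ closed Frobenius balls of radius $4\mathcal M/\sqrt k$.*

*Proof.* Let $V_q$ be a maximal set of unit vectors in $\mathbb R^q$ with pairwise distances greater than $1$. The balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so $|V_q|\leqslant3^q$. By maximality, every unit vector $z$ is within distance $1$ of some $v\in V_q$, which means $\langle 2v,z\rangle\geqslant1$. Hence no hyperplane strictly separates a point of the unit ball from $\operatorname{conv}(2V_q)$, and so $\operatorname{conv}(2V_q)$ contains the unit ball.

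By the singular value decomposition, each $M\in\mathcal B$ is a convex combination of matrices $\mathcal Muv^\top$ with $\|u\|,\|v\|\leqslant1$. By bilinearity, it is therefore a convex combination of elements of

$$\mathcal A=\{4\mathcal Muv^\top:u\in V_{d_1},\ v\in V_{d_2}\},\qquad|\mathcal A|\leqslant9^d.$$

Draw $A_1,\dots,A_k\in\mathcal A$ independently according to the weights of this combination. Then $\mathbb EA_t=M$, and

$$\mathbb E\Big\|M-\frac1k\sum_{t=1}^kA_t\Big\|_{\mathrm{Fr}}^2=\frac{\mathbb E\|A_1\|_{\mathrm{Fr}}^2-\|M\|_{\mathrm{Fr}}^2}{k}\leqslant\frac{16\mathcal M^2}{k}.$$

So some average of $k$ elements of $\mathcal A$ lies within $4\mathcal M/\sqrt k$ of $M$. There are at most $9^{kd}$ such averages. □

The second ingredient is a union bound of the kind used in [5] and [1, Proposition A.4].

**Proposition A.5.** *If $\mathcal B$ is covered by $K$ closed Frobenius balls of radius $\rho$, then for every sample $S$,*

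$$\sqrt N\,\widehat{\mathfrak R}_S\leqslant\ell\rho\sqrt{\widehat\Gamma}+b\sqrt{2\log K}.\tag{A.5}$$

*Proof.* Let the balls be $B_1,\dots,B_K$, with centres $C_1,\dots,C_K$, and define

$$F_a(\sigma)=\sup_{M\in B_a}\frac1N\sum_{o=1}^N\sigma_o\,l(\langle M,W_o\rangle,g_o).$$

The matrix $U=\sum_o\sigma_oW_o$ satisfies $\mathbb EU=0$ and $\mathbb E\|U\|_{\mathrm{Fr}}^2=N\widehat\Gamma$. By contraction (Lemma B.1),

$$\mathbb EF_a\leqslant\frac\ell N\,\mathbb E\sup_{M\in B_a}\langle M,U\rangle=\frac\ell N\,\mathbb E\big[\langle C_a,U\rangle+\rho\|U\|_{\mathrm{Fr}}\big]\leqslant\ell\rho\sqrt{\widehat\Gamma/N}=:\mu.$$

Flipping one sign changes $F_a$ by at most $2b/N$. For $\lambda>0$, Jensen's inequality and Lemma B.2 therefore give

$$e^{\lambda\widehat{\mathfrak R}_S}\leqslant\mathbb E\,e^{\lambda\max_aF_a}\leqslant\sum_{a=1}^K\mathbb E\,e^{\lambda F_a}\leqslant K\exp\Big(\lambda\mu+\frac{\lambda^2b^2}{2N}\Big).$$

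Thus $\widehat{\mathfrak R}_S\leqslant\mu+(\log K)/\lambda+\lambda b^2/(2N)$. Taking the infimum over $\lambda$ gives (A.5). □

**Remark:** Rounding $M$ to the nearest centre would cost $\ell\rho\sqrt{\widehat\Gamma}$ in $\widehat{\mathfrak R}_S$. Contraction inside each ball divides this cost by $\sqrt N$. This is why one coarse cover suffices.

*Proof of Theorem A.3.* Put $\alpha=4\ell\mathcal M\sqrt{\widehat\Gamma}$ and $\beta=2.1\,b\sqrt d$. Since $2\log9<2.1^2$, Lemma A.4 and Proposition A.5 give

$$\sqrt N\,\widehat{\mathfrak R}_S\leqslant\frac\alpha{\sqrt k}+\beta\sqrt k\qquad\text{for every integer }k\geqslant1.$$

If $\alpha\geqslant\beta$, take $k=\lceil\alpha/\beta\rceil\leqslant2\alpha/\beta$. The right side is then at most $(1+\sqrt2)\sqrt{\alpha\beta}$.

If $\alpha<\beta$, cover $\mathcal B$ by the single Frobenius ball of radius $\mathcal M$ about $0$. Then (A.5) gives $\sqrt N\,\widehat{\mathfrak R}_S\leqslant\alpha/4\leqslant\sqrt{\alpha\beta}$.

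In both cases (A.4) follows, because $\alpha\beta=8.4\,\ell b\mathcal M\sqrt{\widehat\Gamma d}$ and $8.4(1+\sqrt2)^2<49$. □

We finish by recovering the original estimate with its exact constants.

*Proof of Theorem A.1.* If $N\leqslant6$, then $\widehat{\mathfrak R}_S\leqslant b\leqslant b\sqrt{2\pi/N}$. If $N\geqslant7$, then

$$\sqrt{10}\,\Psi\geqslant\sqrt{10}\big(\sqrt{\log2}+\sqrt{\log7}\big)>2.22\sqrt{10}>7,$$

so the right side of (A.4) is at most the last term of (A.1). □

## B Low-level lemmas

Section A relies on the following three textbook facts. The proof in [1] also relies on contraction, bounded differences and symmetrisation.

**Lemma B.1** (Contraction, [6, Lemma 26.9]). *Let $T\subset\mathbb R^N$ be nonempty and bounded, and let $\varphi_1,\dots,\varphi_N:\mathbb R\to\mathbb R$ be $\ell$-Lipschitz. Then*

$$\mathbb E_\sigma\sup_{t\in T}\sum_o\sigma_o\varphi_o(t_o)\leqslant\ell\,\mathbb E_\sigma\sup_{t\in T}\sum_o\sigma_ot_o.$$

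This version has no absolute values and does not require $\varphi_o(0)=0$.

**Lemma B.2** (Bounded differences, [7, Theorem 6.2 and its proof]). *Let $F$ be a function of $N$ independent random variables that changes by at most $c$ when any one of them is changed. Then, for all $\lambda>0$,*

$$\mathbb E\,e^{\lambda(F-\mathbb EF)}\leqslant e^{\lambda^2Nc^2/8}.$$

*Consequently, $F\leqslant\mathbb EF+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.*

**Lemma B.3** (Symmetrisation, [6, Lemma 26.2]). *For i.i.d. $z_1,\dots,z_N$ and a uniformly bounded class $\mathcal H$,*

$$\mathbb E\sup_{h\in\mathcal H}\Big[\mathbb Eh(z_1)-\frac1N\sum_oh(z_o)\Big]\leqslant2\,\mathbb E\sup_{h\in\mathcal H}\frac1N\sum_o\sigma_oh(z_o).$$

All suprema in Section A are measurable, since the functions involved are continuous in $M$.

## C Further discussion

### C.1 Comparison to related works

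The proof in [1] needs the rotation procedure, a bound on its stopping time, the transfer of its projections from $U$ to $M$, a fine cover of the removed directions, and the matrix Bernstein inequality. Lemma A.4 and the identity $\mathbb E\|U\|_{\mathrm{Fr}}^2=N\widehat\Gamma$ replace all of these. We retain from [1] the idea of combining contraction with a union bound that exploits the boundedness of the loss.

The closest later method we know is the parametric interpolation of Ledent and Alves [8], developed for matrix completion with Schatten constraints and carried over to neural networks in [9]. It combines parameter counting for a low-rank part of the predictor with a norm-based bound for the remainder, and its bounds carry logarithmic factors. Our centres have rank at most $k$, so our argument is related in spirit. Here, however, the centres already form a finite set, and the remainder needs only a second moment.

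Neither of our two ingredients is new in isolation. Maurer, Pontil and Romera-Paredes [5] develop the union bound for Rademacher averages as a general method, and combine it with a net in multitask subspace learning. The order of the entropy in Lemma A.4 follows from Sudakov's inequality, and for square matrices it is contained in [10, Theorem 1.1]. The contribution of this note is the observation that these two elementary facts suffice for the distribution-free theorem, with no analysis of the sampling distribution.

The adjusted trace norm results of [1] concern a different estimator and are not treated here.

### C.2 On logarithmic factors and sharpness

Section J.2 of the supplement to [1] leaves open whether the logarithmic factor in its Theorem 3.1 can be removed for general side information. Theorems A.2 and A.3 remove it, along with the first two terms of (A.1). The proof never uses that $W_o$ has rank one, so the bounds in terms of $\widehat\Gamma$ and $\Gamma$ also hold for arbitrary measurement matrices.

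The bound (A.4) is attained up to a constant, as the following variant of the lower bound of Hazan, Kale and Shalev-Shwartz [11] shows. Take $X=Y=I_d$, zero labels, and $l(t,g)=\min(\ell|t-g|,b)$. For integers $1\leqslant s\leqslant d$ and $q\geqslant1$, observe each entry of the first $s$ rows $q$ times, so that $N=qsd$. Set $\mathcal M=(b/\ell)s\sqrt d$.

Every matrix supported on those rows with entries in $\{0,b/\ell\}$ satisfies $\|M\|_*\leqslant\sqrt s\,\|M\|_{\mathrm{Fr}}\leqslant\mathcal M$. Choose the value $b/\ell$ exactly at the entries whose $q$ signs have a positive sum. A sum $\tau$ of $q$ independent signs has $\mathbb E\tau^2=q$ and $\mathbb E\tau^4\leqslant3q^2$, so Hölder's inequality gives $\mathbb E|\tau|\geqslant\sqrt{q/3}$. Hence

$$\widehat{\mathfrak R}_S\geqslant\frac{bsd}{2N}\sqrt{\frac q3}=\sqrt{\frac{\ell b\mathcal M\sqrt d}{12N}}.$$

## D Table of notations

| Notation | Meaning |
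|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_{\mathrm{Fr}}$, $\lVert\cdot\rVert_*$ | Euclidean or spectral norm, Frobenius norm, nuclear norm |
| $\mathbf x,\mathbf y$ | largest row norms of $X,Y$ |
| $d$ | $\max(d_1,d_2)$ |
| $\mathcal B$ | nuclear norm ball of radius $\mathcal M$ |
| $\ell,\ b,\ b_0$ | Lipschitz constant, absolute bound and oscillation of $l$ |
| $W_o,\ U$ | $x_{i_o}y_{j_o}^\top$ and $\sum_o\sigma_oW_o$ |
| $\widehat\Gamma,\ \Gamma$ | empirical and population means of $\lVert W_o\rVert_{\mathrm{Fr}}^2$ |
| $\widehat{\mathfrak R}_S$ | empirical Rademacher complexity of $l\circ\mathcal F_{\mathcal M}$ |
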